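# Strong Solutions of Exploratory Dynamics in Continuous Time and Space: Theory and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the exploratory state equation of continuous-time reinforcement learning has a strong solution. Jia and Zhou (2022) state that it does whenever the policy is Lipschitz in total variation and the equation is well posed in law. We show that this is true in dimension one and false in dimension two, and we find the exact repair. A modulus of continuity $\omega$ for the policy in Hellinger distance guarantees strong solutions if and only if $\int_0^1 r\,\omega(r)^{-2}\,dr=\infty$. Just beyond this threshold, we construct an admissible policy whose state cannot be generated by any number of Brownian motions or other noises with independent increments. Finally, we show that ellipticity does not move the threshold. In particular, there is an autonomous, driftless, planar equation whose diffusion coefficient is arbitrarily close to the identity and Hölder continuous of every order below one, and which has no strong solution from any point.

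## 1 Introduction

A reinforcement learning (RL) agent explores by randomizing its actions. In continuous time, Wang et al. (2020) describe the effect of this randomization by an *exploratory* stochastic differential equation (SDE), whose drift and covariance are averaged over the policy. Three things can be asked of such a model:

1. **Uniqueness in law**, so that a policy has a value.
2. **Strong solvability**, so that the Brownian motion in the equation determines the state.
3. **Generation by a noise**, so that the state is produced causally by *some* source of independent randomness, if not by that Brownian motion.

Jia and Zhou (2022) develop policy gradient for *admissible* policies, which are Lipschitz in the state in total variation and have the first property. Their Lemma 1 (in the arXiv numbering) asserts that the second property follows. Later research has concentrated on how actions should be sampled (Szpruch et al., 2024; Bender and Thuan, 2024; Carmona and Laurière, 2025; Jia et al., 2025). Jia et al. (2025), for example, assume strong solvability and cite that lemma for sufficient conditions.

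The underlying question is an old one in SDE theory. Watanabe and Yamada (1971) prove pathwise uniqueness under the integral condition in our abstract. Their counterexamples, and the planar one of Swart (2001), are degenerate and also lose uniqueness in law, so they do not apply to admissible policies.

Known equations with a unique weak solution but no strong one rely on other features. These include a path-dependent drift (Tsirelson, 1975), a scalar diffusion coefficient with Hölder exponent below $1/2$ (Barlow, 1982), and infinitely many Brownian motions (Le Jan and Raimond, 2002). Recent examples use a rough drift (Hess-Childs and Rowan, 2026) or coefficients of critical regularity (Luo and Zhao, 2026). The classical processes with non-Brownian filtrations have a path-dependent drift (Dubins et al., 1996) or a discontinuous covariance (Tsirelson, 1997). These works leave open whether uniqueness in law, or even uniform ellipticity, allows any weakening of the Watanabe–Yamada condition in the plane.

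This paper shows that neither does. We first prove that the condition, imposed in Hellinger distance, repairs the lemma of Jia and Zhou. For every modulus that violates it, we then construct an admissible policy without a strong solution. A second example shows that the third property can fail as well, for a well-posed diffusion whose covariance is $C^{1,\alpha}$ in space for every $\alpha<1$. A third example is stationary and uniformly elliptic. We know of no earlier failure of the third property with Lipschitz covariance. Nor do we know of an earlier driftless, uniformly elliptic equation with finitely many Brownian motions that lacks a strong solution at Hölder exponents above $1/2$.

Several of our devices are borrowed. Alternating shears are familiar from fluid mixing (Pierrehumbert, 1994). Our resampling argument is the cosiness method of Tsirelson (1997), in the form given by Émery and Schachermayer (2001). The Markov chain in Appendix A adapts a finite-field example of Tsirelson; see Ceillier and Leuridan (2014). The elliptic example imitates the particle separation in Le Jan and Raimond (2002) by means of a perturbed test function (Papanicolaou et al., 1977).

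Section 2 sets up the problem. Section 3 gives the sufficient conditions and the two admissible examples, and Section 4 treats nondegenerate dynamics. Section 5 draws consequences for common policies and for simulation, and Section 6 concludes. The appendices contain the Markov chain, the known results that we use, and all proofs.

## 2 Problem Formulation and Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $e_1,e_2$ for the standard basis of $\mathbb R^2$, and $\mathbb Z_M=\{0,\dots,M-1\}$. The law of a random variable is $\mathcal L(\cdot)$. The total variation and Hellinger distances are
$$\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|,\qquad H(\mu,\nu)=\Big(\int(\sqrt{d\mu}-\sqrt{d\nu})^2\Big)^{1/2},$$
so that $\|\mu-\nu\|\le H(\mu,\nu)$.

Fix a horizon $T$ and an action set $\mathcal A$. An *environment* consists of a drift $b(t,x,a)\in\mathbb R^d$ and a volatility $\sigma(t,x,a)\in\mathbb R^{d\times n}$. We impose the conditions of Jia and Zhou (2022) throughout.

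**Assumption 1.** *The functions $b$ and $\sigma$ are continuous. They are Lipschitz and of linear growth in $x$, uniformly in $(t,a)$.*

A *policy* is a measurable family of probability densities $\boldsymbol\pi(\cdot|t,x)$ on $\mathcal A$ that is continuous in $(t,x)$ in total variation. Its exploratory SDE is
$$dX_t=\tilde b(t,X_t)\,dt+\tilde\sigma(t,X_t)\,dW_t,\tag{1}$$
where $W$ is a $d$-dimensional Brownian motion and
$$\tilde b=\int_{\mathcal A} b\,\boldsymbol\pi\,da,\qquad A=\int_{\mathcal A}\sigma\sigma^\top\boldsymbol\pi\,da,\qquad \tilde\sigma=A^{1/2}.$$
A solution is *strong* if it is adapted to the completed filtration of $W$.

**Definition 1.** *A policy is admissible if it is Lipschitz in $x$ in total variation, uniformly in $t$, and (1) has a weak solution, unique in law, from every initial pair $(t,x)$.*

Jia and Zhou also impose a growth bound on the regularized reward. Our examples have a compact action set and densities bounded by one, so they meet that bound for all their rewards under entropy regularization.

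The proof of their Lemma 1 treats $\tilde\sigma$ as locally Lipschitz. Definition 1 gives this property only for $A$. To measure what is missing, call a concave, nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0):=\omega(0+)=0$ a *modulus*. A policy has *Hellinger modulus* $\omega$ if, for some $C$,
$$H\big(\boldsymbol\pi(\cdot|t,x),\boldsymbol\pi(\cdot|t,x')\big)\le C\omega(|x-x'|)\quad\text{for all }t,x,x'.$$
Total variation moduli, and moduli of functions, are defined likewise. We call $\omega$ *Osgood* if
$$\int_0^1\frac{r}{\omega(r)^2}\,dr=\infty.\tag{2}$$
For $\gamma\in[0,1]$, let $\omega_\gamma(r)=r\log^\gamma(e/r)$ for $r\le1$ and $\omega_\gamma(r)=1$ otherwise. This modulus is Osgood exactly when $\gamma\le1/2$.

All our examples use one kind of environment, in which the action selects the coordinate that receives noise.

**Lemma 1.** *Let $s=(s_1,s_2):[0,T]\times\mathbb R^2\to\mathbb R^2$ be bounded and continuous. There are an environment with $b=0$ and $\sigma=\sigma(a)$, and a policy, such that $\tilde\sigma=\operatorname{diag}(|s_1|,|s_2|)$. The policy density is an affine function of $(s_1^2,s_2^2)$. Every modulus of $s$ in $x$ is a Hellinger modulus of the policy. If the $s_i^2$ are Lipschitz in $x$, uniformly in $t$, then the policy is Lipschitz in total variation.*

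The next lemma is a standard way to exclude strong solutions.

**Lemma 2.** *Let $\Sigma$ be bounded and continuous, and let $\Sigma_n\to\Sigma$ uniformly. Let $X_n,X_n'$ solve $dX=\Sigma_n(t,X)\,dW$ with the same $W$, from deterministic initial points tending to $x$.*

*(i) Along a subsequence, $(X_n,X_n',W)$ converges in law to a triple $(X,X',W)$ in which both $X$ and $X'$ solve $dX=\Sigma(t,X)\,dW$ from $x$.*

*(ii) Suppose that this equation has uniqueness in law on $[0,t]$, and that $X$ and $X'$ differ on $[0,t]$ with positive probability. Then no solution on $[0,t]$ is a measurable function of its Brownian motion.*

## 3 Theory of Strong Solutions

### 3.1 Sufficient Conditions

The covariance $A$ is linear in $\boldsymbol\pi$, so one expects its square root to be governed by $\sqrt{\boldsymbol\pi}$. The following theorem confirms this by reduction to the criteria of Yamada and Watanabe.

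**Theorem 1.** *Equation (1) has a pathwise unique strong solution from every initial pair in each of the following cases:*

*(i) the policy has an Osgood Hellinger modulus;*

*(ii) $A$ is everywhere positive definite and the policy has an Osgood total variation modulus;*

*(iii) $d=1$ and the policy is Lipschitz in total variation.*

Thus the strong solvability asserted by Jia and Zhou does hold in dimension one and under ellipticity. None of the three cases assumes uniqueness in law.

### 3.2 Necessity of the Osgood Condition

We describe the idea before stating the result. Take positive numbers $\tau_1,\tau_2,\dots$ with sum $T$. Put $t_j=\sum_{k>j}\tau_k$, and call $[t_j,t_{j-1}]$ *stage $j$*. The stages accumulate at time zero and occur in decreasing order of $j$. For a vector $x\in\mathbb R^2$, write $x^{(j)}$ for its first coordinate when $j$ is odd and its second when $j$ is even.

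During stage $j$, the coordinate $X^{(j)}$ is frozen. The policy reads it at a small scale $\epsilon_j$, through the *register*
$$R_j=X^{(j)}_{t_j}/\epsilon_j,\tag{3}$$
and uses the reading to set the volatility of the other coordinate. Informally, a volatility with modulus $\omega$ needs time of order $\epsilon^2/\omega(\epsilon)^2$ to double a discrepancy of size $\epsilon$. These times are summable over dyadic scales exactly when (2) fails.

**Theorem 2.** *Let $\omega$ be any modulus that is not Osgood. In dimension two, there is an admissible policy with Hellinger modulus $\omega$ such that, for every $x$ and every $t\in(0,T]$, equation (1) started at $(0,x)$ has no strong solution on $[0,t]$.*

By Theorems 1(i) and 2, a Hellinger modulus restores strong solvability for all admissible policies if and only if it is Osgood. Appending constant coordinates extends the example to every $d\ge2$.

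### 3.3 Dynamics That No Noise Generates

One might blame Theorem 2 on the symmetric square root in (1). Other choices give the same law: a rectangular or path-dependent root, or the white noise formulation of Bender and Thuan (2024). The next example defeats them all.

A *noise* is a countable family $B$ of real càdlàg processes with $B_0=0$ that, as a vector process, has independent increments. A *noise filtration* is the completion of $\sigma(Z,B_u:u\le t)$, where $Z$ is a random variable independent of $B$. This covers Brownian motions, space–time white noise and Poisson random measures. It also covers the filtration enlarged by a uniform variable that Jia and Zhou use.

**Theorem 3.** *In dimension two, there is an admissible policy with $\tilde b=0$ that has the following properties.*

*(i) It has Hellinger modulus $\omega_\gamma$ for every $\gamma\in(1/2,1]$. For every $\alpha<1$, its density is bounded in $C^{1,\alpha}$ as a function of $x$, uniformly in $(t,a)$.*

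*(ii) For every $x$, no continuous local martingale of any noise filtration has the law of the solution of (1) started at $(0,x)$.*

Both exponents in (i) are optimal. The value $\gamma=1/2$ is excluded by Theorem 1(i). Two bounded derivatives are excluded because a $C_b^2$ covariance has a Lipschitz square root (Stroock and Varadhan, 1979, Theorem 5.2.3).

In the proof, the registers run a finite-state Markov chain with summable errors. The chain forgets its starting state in law, which gives weak uniqueness. Nevertheless, two copies that disagree near time zero are unlikely to meet soon under any coupling that does not anticipate the future. A noise would supply a coupling under which they do meet.

## 4 Extension to Nondegenerate Dynamics

The preceding examples are degenerate and time dependent, and they fail only from time zero. Under ellipticity, Theorem 1(ii) weakens the Lipschitz requirement on the policy to the Osgood condition. We now show that it cannot be weakened further. Consider
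$$dX^1_t=\big(1+f(X^2_t)\big)\,dW^1_t,\qquad dX^2_t=\big(1+f(X^1_t)\big)\,dW^2_t.\tag{4}$$
By Lemma 1, this is the exploratory SDE of a stationary policy. That policy inherits every modulus of $f$, in both distances.

Here is an informal account of the mechanism. The difference $Y$ of two solutions moves slowly compared with the solutions themselves. It should therefore follow the averaged generator
$$\tfrac12\mu(y_2)\,\partial_1^2+\tfrac12\mu(y_1)\,\partial_2^2,$$
where $\mu(y)$ is the mean of $|f(\cdot+y)-f|^2$. A gap in one coordinate creates noise in the other, and this pushes $Y$ away from zero. The proof makes the averaging rigorous with an explicit corrector.

**Theorem 4.** *Let $\omega$ be any modulus that is not Osgood, and let $\varepsilon\in(0,1)$. There is a $2\pi$-periodic function $f$ with modulus $\omega$ and $|f|\le\varepsilon$ such that, from every initial point:*

*(i) equation (4) has a weak solution, unique in law;*

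*(ii) there are two solutions with the same Brownian motion that almost surely differ on every interval $[0,t]$, $t>0$;*

*(iii) there is no strong solution on any such interval.*

With $\omega=\omega_1$, the coefficient is log-Lipschitz, and hence Hölder continuous of every order below one. Appending independent Brownian coordinates gives uniformly elliptic examples in every $d\ge2$.

## 5 Applications

### 5.1 Gaussian and Gibbs Policies

Suppose that $\boldsymbol\pi$ is positive and $C^1$ in $x$, with bounded Fisher information in the *state*:
$$\int_{\mathcal A}|\nabla_x\log\boldsymbol\pi(a|t,x)|^2\,\boldsymbol\pi(a|t,x)\,da\le I.$$
Integrating $\nabla_x\sqrt{\boldsymbol\pi}$ along a segment bounds the Hellinger distance by $\frac12\sqrt I\,|x-x'|$. Theorem 1(i) therefore applies in every environment satisfying Assumption 1.

This covers Gaussian policies with a fixed nonsingular covariance and a mean with bounded gradient. It also covers Gibbs policies whose energy has a bounded gradient in $x$.

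### 5.2 Simulation with Common Random Numbers

In Theorems 2 and 4, Lemma 2 shows that the solution is not a measurable function of $W$. Hence no scheme computed from $W$, including the Euler scheme, converges to it in probability. The phenomenon also affects smooth policies when they are compared on the same Brownian path.

**Corollary 1.** *Let $\omega$ be a modulus that is not Osgood. In one fixed environment, there are admissible stationary policies $\boldsymbol\pi_n,\boldsymbol\pi_n'$, smooth in $x$, such that $\sup_xH(\boldsymbol\pi_n(\cdot|x),\boldsymbol\pi_n'(\cdot|x))\to0$. They are uniformly elliptic and have Hellinger modulus $\omega$, with constants independent of $n$. Yet, for some $c>0$ and all large $n$, their states with the same initial point and Brownian motion satisfy*
$$\mathbb P\Big(\max_{t\le T}\big|X_t^{\boldsymbol\pi_n}-X_t^{\boldsymbol\pi_n'}\big|\ge c\Big)\ge\tfrac12 .$$

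## 6 Conclusion

Condition (2) is the exact threshold for strong solvability of exploratory dynamics in dimensions two and above. Neither uniqueness in law nor uniform ellipticity relaxes it. For degenerate environments, it must be imposed in Hellinger distance rather than total variation. The policy evaluation and policy gradient formulas of Jia and Zhou (2022) concern laws and expectations, and our examples do not contradict them.

Theorem 3 reaches the threshold on the scale $\omega_\gamma$. We have not proved it for every non-Osgood modulus, and we leave that refinement open.

## Appendix A. A Markov Chain in Discrete Time

**Lemma 3.** *There are positive integers $M_j$ $(j\ge0)$ and $m_j$ $(j\ge1)$, and maps $F_j:\mathbb Z_{M_j}\times\mathbb Z_{m_j}\to\mathbb Z_{M_{j-1}}$, with the following properties. Let $\mathsf K_j(v,\cdot)$ be the law of $F_j(v,c)$ for uniform $c$.*

*(a) $M_j\to\infty$ and $M_j+m_j=O(\log j)$.*

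*(b) The overlaps $\theta_j=\max_{v\ne v'}\big(1-\|\mathsf K_j(v,\cdot)-\mathsf K_j(v',\cdot)\|\big)$ are summable.*

*(c) For each $j$, the law $\delta_v\mathsf K_k\mathsf K_{k-1}\cdots\mathsf K_{j+1}$ tends to the uniform law on $\mathbb Z_{M_j}$ as $k\to\infty$, uniformly in $v$.*

*Proof.* For $n\ge0$, let $\mathbb F_n$ be the field with $Q_n=2^{2^n}$ elements. Put $J_0=0$ and $J_n=2^{Q_n^2}$ for $n\ge1$. The state space at index $j\in[J_n,J_{n+1})$ is $\mathbb F_n^2$, labelled arbitrarily by $\mathbb Z_{M_j}$. The transitions, for $n\ge1$, are as follows.

- At $j=J_n+2$ and $j=J_n+1$, the state $(u,w)$ moves to $(u+wc,c)$, with $c$ uniform in $\mathbb F_n$.
- At $j=J_n$, we use $Q_n^2=Q_{n-1}^4$ to identify the states with the polynomials $P$ of degree at most three over $\mathbb F_{n-1}$. The state $P$ moves to $(P(c),c)$, with $c$ uniform in $\mathbb F_{n-1}$.
- At all other indices, $m_j=1$ and the state does not move.

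Property (a) follows from the choice of $J_n$. Distinct affine polynomials agree at no more than one point, and distinct polynomials of degree at most three agree at no more than three. Hence $\sum_j\theta_j\le\sum_{n\ge1}(2/Q_n+3/Q_{n-1})<\infty$.

Two consecutive steps of the first kind send $(u,w)$ to $(u+c(w+c'),c')$. Given any $c'\ne-w$, the first coordinate is uniform. The resulting law is therefore within $1/Q_n$ of uniform. Every transition maps the uniform law to the uniform law, which proves (c). ∎

## Appendix B. Known Results Employed in the Proofs

**(B1)** An SDE with continuous coefficients of linear growth has a weak solution. If pathwise uniqueness holds, that solution is strong. For $d=1$, pathwise uniqueness holds if the drift is locally Lipschitz and the diffusion coefficient is locally $1/2$-Hölder, uniformly in time (Yamada and Watanabe, 1971; Ikeda and Watanabe, 1989, Chapter IV).

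**(B2)** A driftless SDE with bounded, continuous, uniformly positive definite covariance has uniqueness in law (Stroock and Varadhan, 1979, Theorem 7.2.1).

**(B3)** Uniqueness in law from a given initial point implies uniqueness of the joint law of the solution and its Brownian motion (Cherny, 2002, Theorem 3.1).

**(B4)** For Hilbert–Schmidt operators $S,S'$, one has $\|(S^*S)^{1/2}-(S'^*S')^{1/2}\|_{HS}\le\sqrt2\,\|S-S'\|_{HS}$ (Araki and Yamagami, 1981).

**(B5)** Let a Markov kernel $P$ and a function $V\ge0$ satisfy $PV\le\rho V+L$ with $\rho\in(0,1)$. Suppose that $P(z,\cdot)\ge\alpha\nu$ on $\{V\le R\}$, where $\nu$ is a probability measure, $\alpha>0$ and $R>2L/(1-\rho)$. Then there are $\beta>0$ and $\bar\alpha<1$, depending only on $(\rho,L,\alpha,R)$, such that $P$ contracts the distance $\int(1+\beta V)\,d|\mu-\mu'|$ between probability measures by the factor $\bar\alpha$ (Hairer and Mattingly, 2011, Theorem 1.3).

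**(B6)** An SDE with globally Lipschitz coefficients has a unique strong solution. Solutions with the same Brownian motion and distinct initial points almost surely never meet (Kunita, 1990, Chapter 4).

## Appendix C. Proofs of Statements

The letter $C$ denotes constants that may change between occurrences. They never depend on a stage or truncation index.

### Proof of Lemma 1

Choose $\bar s>0$ with $|s_i|\le\bar s$. Let $\mathcal A=[0,5]$ and $I_i=[2i,2i+1]$ for $i=0,1,2$. Set $\sigma=0$ on $I_0$ and $\sigma=2\bar s\,e_ie_i^\top$ on $I_i$ for $i=1,2$, and interpolate linearly. Define
$$\boldsymbol\pi=\sum_{i=0}^2p_i\mathbf 1_{I_i},\qquad p_i=\frac{s_i^2}{4\bar s^2}\quad(i=1,2),\qquad p_0=1-p_1-p_2.$$
Then $A=\operatorname{diag}(s_1^2,s_2^2)$. Since $p_0\ge1/2$, each $\sqrt{p_i}$ is a Lipschitz function of $s$. The remaining assertions follow from the formula for $\boldsymbol\pi$. ∎

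### Proof of Lemma 2

Each triple is a continuous martingale whose bracket has a bounded derivative, uniformly for large $n$. The laws are therefore tight, with uniformly bounded moments.

Because $\Sigma_n\to\Sigma$ uniformly and $\Sigma$ is continuous, every limit is a martingale in its own filtration with bracket $\int\Gamma\Gamma^\top dt$. Here $\Gamma$ stacks $\Sigma(t,X_t)$, $\Sigma(t,X_t')$ and the identity. Thus $W$ is a Brownian motion in that filtration, and $X-x-\int\Sigma(t,X)\,dW$ has zero bracket. The same holds for $X'$, which proves (i).

If some solution equalled $\Xi(W)$, then (B3) would give $X=\Xi(W)=X'$ almost surely. This proves (ii). ∎

### Proof of Theorem 1

The coefficients of (1) are continuous and of linear growth. By (B1), it suffices to prove pathwise uniqueness. For $|x|,|x'|\le R$ and $r=|x-x'|$, Assumption 1 gives
$$|\tilde b(t,x)-\tilde b(t,x')|+|A(t,x)-A(t,x')|\le C_R\big(r+\|\boldsymbol\pi(\cdot|t,x)-\boldsymbol\pi(\cdot|t,x')\|\big).$$
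In case (iii), $\tilde b$ is therefore locally Lipschitz and $\tilde\sigma$ is locally $1/2$-Hölder, so (B1) applies.

In case (i), define $S(t,x):\mathbb R^d\to L^2(\mathcal A;\mathbb R^n)$ by $S(t,x)v=\sqrt{\boldsymbol\pi(\cdot|t,x)}\,\sigma(t,x,\cdot)^\top v$. Then $S^*S=A$, and (B4) yields
$$|\tilde\sigma(t,x)-\tilde\sigma(t,x')|\le C_R\big(r+H(\boldsymbol\pi(\cdot|t,x),\boldsymbol\pi(\cdot|t,x'))\big).$$
In case (ii), we use instead that the square root is Lipschitz on compact sets of positive definite matrices. Concavity gives $r\le C_R\,\omega(r)$. In both cases, then, the increments of $\tilde b$ and $\tilde\sigma$ are at most $C_R\,\omega(r)$.

Take two solutions with the same initial point and Brownian motion, stopped when either leaves the ball of radius $R$. The drift of $U=|X-X'|^2$ is at most $C_R\,\omega(\sqrt U)^2$. The function
$$\Psi_\delta(u)=\int_0^u\frac{dv}{\delta+\omega(\sqrt v)^2}$$
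is increasing, concave and $C^1$. The Itô–Tanaka formula gives $\mathbb E\Psi_\delta(U_t)\le C_RT$. By (2), $\Psi_\delta(u)\uparrow\infty$ as $\delta\downarrow0$ for every $u>0$. Hence $U_t=0$ almost surely. Let $R\to\infty$. ∎

### Proof of Theorem 2

**Construction.** Replacing $\omega$ by $\min\{\omega(r),\sqrt r\}$, which is still a non-Osgood modulus, we may assume that $\omega(r)^2\le r$. Let $\epsilon_j=2^{-j}$. Since
$$\int_{\epsilon_{j+1}}^{\epsilon_j}\frac{r\,dr}{\omega(r)^2}\ge\frac38\,\frac{\epsilon_j^2}{\omega(\epsilon_j)^2},$$
we can take $\tau_j$ proportional to $\epsilon_j^2/\omega(\epsilon_j)^2$ with sum $T$. Choose a smooth $\varphi_j\ge0$, supported inside stage $j$, with $\int\varphi_j^2=1$ and $\varphi_j\le C\tau_j^{-1/2}$.

Put $g=2+\sin$, and let $K\ge1$ be a constant fixed below. Set $s(0,\cdot)=0$. During stage $j$, set
$$s^{(j)}=0,\qquad s^{(j-1)}(t,x)=K\epsilon_{j-1}\,\varphi_j(t)\,g\big(x^{(j)}/\epsilon_j\big).$$
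In that stage, $|s|\le C\omega(\epsilon_j)$ and $|\nabla s|\le C\omega(\epsilon_j)/\epsilon_j$. Consequently $s$ is continuous and $|\nabla s_i^2|\le C$. By concavity, with $r=|x-x'|$,
$$|s(t,x)-s(t,x')|\le C\omega(\epsilon_j)\min\{1,r/\epsilon_j\}\le C\omega(r).$$

Take the policy of Lemma 1. Weak solutions exist by (B1). They are unique from positive initial times by (B6).

**Uniqueness in law from $(0,x)$.** The registers (3) of any solution satisfy
$$R_{j-1}=\tfrac14R_{j+1}+Kg(R_j)\,G_j,\tag{5}$$
where $G_j=\int\varphi_j\,dW^{(j-1)}$ is standard normal and independent of the past at time $t_j$. Put $\bar R_j=R_j-x^{(j)}/\epsilon_j$. Since
$$\mathbb E|X_{t_j}-x|^2\le9K^2\sum_{k>j}\epsilon_{k-1}^2,$$
the second moments of the $\bar R_j$ are bounded.

Consider the kernel that takes $(\bar R_{j+1},\bar R_j)$ to $(\bar R_{j-1},\bar R_{j-2})$. With $V(z)=|z|^2$, it satisfies $PV\le V/16+18K^2$. Because $1\le g\le3$, its density on $[0,1]^2$ is bounded below on every bounded set of starting points, uniformly in $j$.

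By (B5), all these kernels contract one weighted distance by the same factor. For two solutions, the distance between the laws of $(\bar R_{j+1},\bar R_j)$ is bounded in $j$, so it must vanish. This pair determines $X_{t_j}$, and the equation is well posed after $t_j$. Letting $j\to\infty$ proves uniqueness in law on every interval $[0,t]$. The policy is therefore admissible.

**Separation.** For two processes satisfying (5) with the same $G_j$, put
$$\Delta_j=|g(R_j)-g(R_j')|=2\Big|\cos\frac{R_j+R_j'}2\Big|\,\Big|\sin\frac{R_j-R_j'}2\Big|.$$
For standard normal $G$ and $v\ne0$, the density of $u+vG$ modulo $\pi$ is at most $C(1+|v|^{-1})$. It follows that
$$\mathbb E|\sin(u+vG)|^{-1/2}\le C(1+|v|^{-1/2}).$$
By (5), the coefficient of $G_j$ in $(R_{j-1}+R_{j-1}')/2$ is at least one. In $(R_{j-1}-R_{j-1}')/2$, it has absolute value $K\Delta_j/2$. The Cauchy–Schwarz inequality now gives an absolute constant $C_0\ge1$ such that
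$$\mathbb E\Delta_{j-1}^{-1/4}\le C_0+C_0K^{-1/4}\,\mathbb E\Delta_j^{-1/4}.$$

Fix $K=(2C_0)^4$. Solve the equation with coefficient $\Sigma_n=\tilde\sigma\mathbf 1_{\{t\ge t_n\}}$ from two points within $2\pi\epsilon_n$ of $x$, chosen so that $\Delta_n=2$. By induction, $\mathbb E\Delta_j^{-1/4}\le2C_0$ for all $j\le n$.

By lower semicontinuity, this bound passes to the limit in Lemma 2(i). Thus $X_{t_j}\ne X'_{t_j}$ almost surely for every $j$, and Lemma 2(ii) applies. ∎

### Proof of Theorem 3

**Construction.** Take the chain of Lemma 3. Let $\ell_j=\log(j+8)\ge2$, and set
$$S_j=2\ell_j,\qquad \epsilon_0=1,\qquad \epsilon_j=\epsilon_{j-1}/\ell_j,\qquad N_{j-1}=M_jm_j.$$
Let $\tau_j$ be proportional to $1/(j\ell_j^2)$, with sum $T$. Write $\lfloor u\rceil=\lfloor u+\frac12\rfloor$.

We decode a real number $y$ as follows. Write $\lfloor N_{j-1}y\rceil\equiv v+M_jc \pmod{N_{j-1}}$, with $v\in\mathbb Z_{M_j}$ and $c\in\mathbb Z_{m_j}$, and put
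$$\mathsf d_{j-1}(y)=F_j(v,c).$$
Call $y$ *$j$-centered* if $N_jy$ is within $1/4$ of an integer. By mollifying the step function $\mathsf d_j/M_j$, we obtain a smooth $\Phi_j$ that equals it at all $j$-centered points and satisfies $|\Phi_j'|\le CN_j$ and $|\Phi_j''|\le CN_j^2$.

Divide stage $j$ into three equal phases. For phase $p$, choose a smooth $\varphi_{j,p}\ge0$ supported inside it, with $\int\varphi_{j,p}^2=S_j$ and $\varphi_{j,p}\le C(S_j/\tau_j)^{1/2}$. With $\xi=x^{(j)}/\epsilon_j$ and $y=x^{(j-1)}/\epsilon_{j-1}$, define
$$h_1=1,\qquad h_2=\frac{\sin\big(\pi(m_jy-\Phi_j(\xi))\big)}{m_j},\qquad h_3=\frac{\sin(\pi N_{j-1}y)}{N_{j-1}}.$$
Set $s(0,\cdot)=0$. During stage $j$, set
$$s^{(j)}=0,\qquad s^{(j-1)}=\epsilon_{j-1}\sum_{p=1}^3\varphi_{j,p}(t)\,h_p.$$
After a deterministic time change, $y$ solves $dy=|h_p|\,d\beta$ for time $S_j$ in phase $p$, where $\beta$ is a Brownian motion. The three phases randomize $y$, write the symbol just read, and center the result.

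**Regularity.** Since $N_j\le C\ell_j^2$, in stage $j$ we have
$$|\nabla_x^ks|\le L_j\,\epsilon_j^{1-k}\quad(k=0,1,2),\qquad L_j=Cj^{1/2}\ell_j^{\,C}.$$
Because $\epsilon_j\le2^{-j}$, the function $s$ is bounded and continuous. For $\gamma\in(1/2,1]$ and $r=|x-x'|$,
$$|s(t,x)-s(t,x')|\le C_\gamma\, j^\gamma\min\{r,2^{-j}\}\le C_\gamma'\,\omega_\gamma(r).$$
Moreover, $|\nabla s_i^2|\le CL_j^2\epsilon_j$ and $|\nabla^2s_i^2|\le CL_j^2$. The $\alpha$-Hölder seminorm of $\nabla s_i^2$ is therefore at most $CL_j^2\epsilon_j^{1-\alpha}$, which is bounded in $j$. The policy of Lemma 1 satisfies (i) and is Lipschitz in total variation.

By a *solution relative to a filtration $\mathcal G$* we mean a continuous $\mathcal G$-martingale with $X_0=x$ and bracket $\int A(t,X_t)\,dt$. Solutions exist by (B1). On an extension of the probability space, each one solves (1). By (B6), its conditional law after $t_j$, given $\mathcal G_{t_j}$, is that of the unique solution from $(t_j,X_{t_j})$. Write $v_j=\mathsf d_j(R_j)\in\mathbb Z_{M_j}$.

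**One stage.** A solution of $du=|\sin\pi u|\,d\beta$ never crosses an integer, and it reaches one only if it starts there. Between integers, $F(u)=|\sin\pi u|^{1/2}$ satisfies
$$\tfrac12\sin^2(\pi u)\,F''=-\Big(\frac{\pi^2}4\sin^2\pi u+\frac{\pi^2}8\cos^2\pi u\Big)F\le-F.$$
Hence $e^tF(u_t)$ is a nonnegative supermartingale. From any starting point,
$$\mathbb E\big|u_S-\lfloor u_S\rceil\big|\le\mathbb EF(u_S)\le e^{-S}.\tag{6}$$

Put $\eta_j=(4+2M_j)e^{-S_j}$, which is summable. In phase 3, the process $N_{j-1}y$ solves the equation just considered. Therefore
$$\mathbb P\big(R_{j-1}\text{ is not }(j-1)\text{-centered}\big)\le\eta_j.\tag{7}$$

Now condition on $\mathcal G_{t_j}$, and suppose that $R_j$ is $j$-centered. Then $\Phi_j(R_j)=v_j/M_j$.

- After phase 1, $y$ is Gaussian with variance $S_j$. The Fourier series of its density modulo one shows that this law is within $\sum_{k\ge1}e^{-2\pi^2k^2S_j}\le e^{-S_j}$ of uniform.
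- In phase 2, $u=m_jy-v_j/M_j$ solves $du=|\sin\pi u|\,d\beta$. Let $c=\lfloor u\rceil$ at the end of the phase. The equation commutes with integer shifts, so the law of $c$ modulo $m_j$ is within $e^{-S_j}$ of uniform. Put $l=v_j+M_jc$. Then $N_{j-1}y-l=M_j(u-c)$, and (6) gives $\mathbb E|N_{j-1}y-l|\le M_je^{-S_j}$.
- In phase 3, $N_{j-1}y-l$ is a martingale that does not change sign. Its mean absolute value is therefore constant. Thus $\lfloor N_{j-1}R_{j-1}\rceil=l$, except with probability at most $2M_je^{-S_j}$.

When that last equality holds, $v_{j-1}=F_j(v_j,c\bmod m_j)$. Accounting for an uncentered $R_j$ by (7), we obtain
$$\mathbb E\big\|\mathcal L(v_{j-1}\mid\mathcal G_{t_j})-\mathsf K_j(v_j,\cdot)\big\|\le\eta_j+\eta_{j+1}.\tag{8}$$
Iterate (8) from an arbitrarily large index and use Lemma 3(c). Every solution then satisfies
$$\big\|\mathcal L(v_j)-\operatorname{Unif}(\mathbb Z_{M_j})\big\|\le\zeta_j:=2\sum_{k>j}\eta_k\longrightarrow0.\tag{9}$$

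**Uniqueness in law.** Let $\Pi_j(v,y)$ be the law at the end of the three phases of stage $j$, when they start from $y$ and $\Phi_j(\xi)=v/M_j$. The first phase is Gaussian, so
$$\|\Pi_j(v,y)-\Pi_j(v,y')\|\le|y-y'|/\sqrt{S_j}.$$
We also have
$$\mathbb E|X_{t_j}-x|^2\le3\sum_{k>j}\epsilon_{k-1}^2S_k\le C\epsilon_j^2S_j.$$
Together with (7), these bounds give
$$\mathbb E\Big\|\mathcal L(R_{j-1}\mid\mathcal G_{t_j})-\Pi_j\big(v_j,\;x^{(j-1)}/\epsilon_{j-1}\big)\Big\|\le\eta_{j+1}+\frac C{\ell_j}\longrightarrow0.$$

Apply this estimate at $j$ and at $j-1$, recall that $v_{j-1}=\mathsf d_{j-1}(R_{j-1})$, and use (9). The law of $(R_{j-1},R_{j-2})$ is then within $o(1)$ of a law that does not depend on the solution. This pair determines $X_{t_{j-2}}$.

Consequently, the laws of any two solutions on $[t_{j-2},T]$ are within $o(1)$ in total variation. Restricting to a fixed interval $[t,T]$ with $t>0$ and letting $j\to\infty$ shows that they coincide. By continuity of paths, uniqueness in law holds from $(0,x)$. Uniqueness from positive times follows from (B6), so the policy is admissible.

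**No noise generates the solution.** Suppose that $X=\Xi(Z,B)$ is a continuous local martingale of a noise filtration and has the law of the solution. Its bracket is determined by its path, so $X$ is a solution relative to that filtration. Its conditional law given $Z$ is also the law of a solution. By uniqueness, $X$ is independent of $Z$.

Let $\hat B$ be an independent copy of $B$. For fixed $k$, resample the noise before $t_k$:
$$B'_t=\hat B_{t\wedge t_k}+B_{t\vee t_k}-B_{t_k},\qquad X'=\Xi(Z,B').$$
Let $v_j'$ be the symbols of $X'$, and let $\mathcal H$ be the completed filtration of $(Z,B,\hat B)$. The increments of $B$ after time $t$ are independent of $\mathcal H_t$, and so are those of $B'$. Hence both $X$ and $X'$ are solutions relative to $\mathcal H$.

The symbols $v_k$ and $v_k'$ are conditionally independent given $Z$, and each is independent of $Z$. By (9),
$$\mathbb P(v_k=v_k')\le M_k^{-1}+\zeta_k.$$
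Under any coupling, two variables agree with probability at most one minus the total variation distance of their laws. Apply this conditionally on $\mathcal H_{t_i}$, and use (8) for both processes. We get
$$\mathbb P(v_{i-1}=v_{i-1}')\le\mathbb P(v_i=v_i')+\theta_i+2(\eta_i+\eta_{i+1}).$$
By Lemma 3(b), we can therefore fix $j$ so large that
$$\limsup_{k\to\infty}\mathbb P(v_j=v_j')\le\sum_{i>j}\theta_i+2\zeta_j<\tfrac12.\tag{10}$$

On the other hand, the $\sigma$-fields $\mathcal T_k=\sigma(Z,\,B_t-B_{t_k}:t\ge t_k)$ increase to $\sigma(Z,B)$, because $B_{t_k}\to0$ coordinatewise. Given $\mathcal T_k$, the processes $X$ and $X'$ are independent and identically distributed. Martingale convergence yields
$$\mathbb P(v_j=v_j')=\sum_{w\in\mathbb Z_{M_j}}\mathbb E\big[\mathbb P(v_j=w\mid\mathcal T_k)^2\big]\longrightarrow1.$$
This contradicts (10). ∎

### Proof of Theorem 4

We choose $q\in(1,3/2]$ close to one, then an integer $k_0$, and finally a small $\kappa\in(0,\varepsilon]$. In this proof, $C$ is absolute and $C_q$ depends only on $q$.

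**Construction.** The function $\Lambda(u)=e^u\omega(e^{-u})$ is continuous and nondecreasing. Since (2) fails, $\int_0^\infty\Lambda^{-2}\,du<\infty$. Let $u_j=\inf\{u\ge0:\Lambda(u)\ge q^j\}$. Then
$$\sum_{j\ge1}q^{-2j}u_j=\int_0^\infty\sum_{j\ge1:\,q^j>\Lambda(u)}q^{-2j}\,du\le C_q\int_0^\infty\Lambda^{-2}\,du<\infty.$$
The integers $\lambda_j=4^j\lceil e^{u_j}\rceil$ therefore satisfy
$$\lambda_{j+1}\ge4\lambda_j,\qquad \lambda_j\,\omega(1/\lambda_j)\ge q^j,\qquad \sum_jq^{-2j}\log\lambda_j<\infty.\tag{11}$$
Define
$$f_n(x)=\kappa\sum_{j=1}^n\frac{q^j}{\lambda_j}\sin(\lambda_jx),\qquad f=\lim_{n\to\infty} f_n.$$
The convergence is uniform, and $|f_n|\le\kappa$. Statement (i) follows from (B1) and (B2).

Fix $n$. Write $D(x,y)=f_n(x+y)-f_n(x)$, and let $k=k(r)$ be the number of $j\le n$ with $\lambda_jr\le1$. Splitting the sum at $k$ gives, for $|y|\le r$,
$$|D(x,y)|\le\kappa r\sum_{j\le k}q^j+2\kappa\sum_{k<j\le n}\frac{q^j}{\lambda_j}\le C_q\,\kappa\, q^kr.\tag{12}$$
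If $k\ge1$, then $q^kr\le\omega(r)$ by (11) and concavity. If $k=0$, then $r>1/\lambda_1$ and we use boundedness. Thus the $f_n$ and $f$ have modulus $\omega$ with a common constant.

**The average and its corrector.** The mean of $D(\cdot,y)^2$ over a period is
$$\mu(y)=\kappa^2\sum_{j\le n}q^{2j}\,\frac{1-\cos\lambda_jy}{\lambda_j^2}.$$
For $|y|\le r$, Taylor's formula and $\lambda_{j+1}\ge4\lambda_j$ give
$$\Big|\mu(y)-\frac{\kappa^2y^2}2\sum_{j\le k}q^{2j}\Big|\le\kappa^2\Big(\sum_{j\le k}q^{2j}\lambda_j^2r^4+2\sum_{k<j\le n}\frac{q^{2j}}{\lambda_j^2}\Big)\le C\kappa^2q^{2k}r^2.\tag{13}$$

Write $D=\sum_\xi c_\xi E_\xi(y)e^{\mathrm i\xi x}$, where $\xi$ ranges over $\pm\lambda_1,\dots,\pm\lambda_n$. Here $|c_{\pm\lambda_j}|=\kappa q^j/2$ and $E_\xi(y)=(e^{\mathrm i\xi y}-1)/\xi$. The real function
$$\Theta(x,y)=\sum_{\xi+\xi'\ne0}c_\xi c_{\xi'}E_\xi(y)E_{\xi'}(y)\,\frac{e^{\mathrm i(\xi+\xi')x}}{(\xi+\xi')^2}$$
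satisfies $\partial_x^2\Theta=\mu-D^2$.

We have $|E_\xi|\le|y|$, $|E_\xi'|=1$ and $|E_\xi''|=|\xi|$. Each denominator satisfies $|\xi+\xi'|\ge\frac34\max\{|\xi|,|\xi'|\}$, and
$$\sum_{j,j'\ge1}\frac{q^{j+j'}}{\lambda_{\max(j,j')}}\le\sum_{j,j'\ge1}(q/2)^{j+j'}\le9.$$
Differentiating term by term, we obtain for $|y|\le1$
$$|\Theta|+|\partial_x\Theta|\le C\kappa^2y^2,\qquad |\partial_y\Theta|+|\partial_x\partial_y\Theta|\le C\kappa^2|y|,\qquad |\partial_y^2\Theta|\le C\kappa^2.\tag{14}$$

**A test function for the averaged motion.** From now on $x,y\in\mathbb R^2$. Let
$$\rho(y)=(y_1^4+y_1^2y_2^2+y_2^4)^{1/4},\qquad \psi=\log\rho,$$
so that $\max_i|y_i|\le\rho(y)\le|y|$. With $v=y_1^2$ and $w=y_2^2$, direct differentiation gives
$$y_2^2\,\partial_1^2\psi+y_1^2\,\partial_2^2\psi=\frac14+\frac{v^4+w^4+4(v^3w+vw^3)-7v^2w^2}{4(v^2+vw+w^2)^2}\ge\frac14.\tag{15}$$
The inequality uses $v^4+w^4\ge2v^2w^2$ and $v^3w+vw^3\ge2v^2w^2$.

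The step function $z\mapsto k(e^z)$ has unit jumps that are more than one unit apart. Let $\bar k$ be its convolution with a fixed smooth probability density supported in $[-\frac12,\frac12]$. Then $|\bar k(z)-k(e^z)|\le1$, and the first three derivatives of $\bar k$ are bounded by $C$.

Let $g$ be a primitive of $q^{-2\bar k}$, and put $V=g\circ\psi$. The derivatives of $g$ of orders two to four are at most $C(\log q)\,g'$ in absolute value. Write $r=\rho(y)$ and $k=k(r)$. By homogeneity of the derivatives of $\psi$,
$$\tfrac49\le q^{2k}g'(\psi)\le\tfrac94,\qquad |\nabla^iV|\le Cq^{-2k}r^{-i}\quad(1\le i\le4).\tag{16}$$

For $q$ close to one, (15) yields $y_2^2\partial_1^2V+y_1^2\partial_2^2V\ge g'(\psi)/5$. Combining this with (13) and (16) gives
$$\mu(y_2)\,\partial_1^2V+\mu(y_1)\,\partial_2^2V\ge\kappa^2\Big(\frac2{45}\sum_{i=0}^{k-1}q^{-2i}-C\Big)\ge4\kappa^2\qquad(k\ge k_0).\tag{17}$$
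Because $C$ is absolute, the last inequality holds once $q$ is close enough to one and $k_0$ is large enough. We fix these two parameters. They do not depend on $n$ or $\kappa$.

**A test function for the true motion.** Let $X$ and $X+Y$ solve (4), with $f_n$ in place of $f$ and with the same Brownian motion. Put $a_i=1+f_n(x_i)$ and $D_i=D(x_i,y_i)$. The generator $\mathcal M$ of $(X,Y)$ is given by
$$2\mathcal M=(a_2\partial_{x_1}+D_2\partial_{y_1})^2+(a_1\partial_{x_2}+D_1\partial_{y_2})^2.$$
Define
$$U=V+\chi_1+\chi_2,\qquad \chi_1=\Theta(x_2,y_2)\,\partial_1^2V,\qquad \chi_2=\Theta(x_1,y_1)\,\partial_2^2V.$$
Then $2\mathcal MV=D_2^2\,\partial_1^2V+D_1^2\,\partial_2^2V$, and
$$2\mathcal M\chi_1=a_1^2\big(\mu(y_2)-D_2^2\big)\partial_1^2V+2a_1D_1\,\partial_{x_2}\partial_{y_2}\chi_1+D_1^2\,\partial_{y_2}^2\chi_1+D_2^2\,\partial_{y_1}^2\chi_1.\tag{18}$$

For $0<r\le1$, (14) and (16) give
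$$|\chi_1|\le C\kappa^2q^{-2k},\qquad |\partial_{x_2}\partial_{y_2}\chi_1|\le C\kappa^2q^{-2k}r^{-1},\qquad |\nabla_y^2\chi_1|\le C\kappa^2q^{-2k}r^{-2}.$$
By (12), each of the last three terms of (18) is at most $C_q\kappa^3$ in absolute value. Also $|a_1^2-1|\le3\kappa$ and $|\mu(y_2)-D_2^2|\le C_q\kappa^2q^{2k}r^2$. Replacing $a_1^2$ by one in the first term therefore costs at most $C_q\kappa^3$.

The same estimates hold for $\chi_2$. Adding the three contributions and using (17), we find
$$2\mathcal MU\ge\mu(y_2)\,\partial_1^2V+\mu(y_1)\,\partial_2^2V-C_q\kappa^3\ge4\kappa^2-C_q\kappa^3.$$
Fix $\kappa$ so small that, for all $n\ge k_0$,
$$\mathcal MU\ge\kappa^2\qquad\text{whenever }0<\rho(y)\le1/\lambda_{k_0}.\tag{19}$$

**Separation.** Let $k_0\le l<n$. Start from $X_0=x$ and $Y_0=e_1/\lambda_n$, and let $\tau$ be the first time at which $\rho(Y)=1/\lambda_l$. By (B6), $Y$ never vanishes.

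Apply Itô's formula to $U$ until $\rho(Y)$ leaves $(\delta,1/\lambda_l)$, and then let $\delta\downarrow0$. Since $g$ is increasing, (19) gives
$$\kappa^2\,\mathbb E\tau\le g(-\log\lambda_l)-g(-\log\lambda_n)+C\kappa^2q^{-2l}\le C\sum_{j\ge l}q^{-2j}\log\lambda_{j+1}=:\kappa^2\vartheta_l.$$
The number $\vartheta_l$ does not depend on $n$ or $x$, and $\vartheta_l\to0$ by (11). For every $t>0$, Markov's inequality yields
$$\mathbb P\Big(\max_{u\le t}\rho(Y_u)\ge1/\lambda_l\Big)\ge1-\vartheta_l/t.\tag{20}$$

The event in (20) is closed in path space. The bound therefore holds, for all $l\ge k_0$ and all $t$, for the limiting pair of Lemma 2(i). Letting $l\to\infty$ proves (ii). Statement (iii) follows from Lemma 2(ii). ∎

### Proof of Corollary 1

Let $\boldsymbol\pi_n$ be the policy that Lemma 1, with $\bar s=2$, assigns to (4) with $f_n$ in place of $f$. Put $\boldsymbol\pi_n'(\cdot|x)=\boldsymbol\pi_n(\cdot|x+e_1/\lambda_n)$. The Hellinger distance between the two policies is at most a constant times $\omega(1/\lambda_n)$.

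In the notation of the last proof, their states from $x$ are $X$ and $X+Y-e_1/\lambda_n$. Fix $l\ge k_0$ with $\vartheta_l\le T/2$. For $n>l$, inequality (20) gives the claim with $c=1/(2\lambda_l)$. ∎
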